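# A SHORT CONVERGENCE PROOF FOR THE SMOOTHING PROXIMAL GRADIENT ALGORITHM WITH CAPPED-$\ell_1$ PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Chen proved that their smoothing proximal gradient (SPG) algorithm converges, as a whole sequence, to a lifted stationary point of the capped-$\ell_1$ relaxation of cardinality penalized convex regression. In this paper, we give a short and self-contained proof of this theorem. It rests on one observation: near an accumulation point, the algorithm can only select convex pieces of the penalty that are active at that point. No analysis of supports or individual coordinates is needed, and the theorem holds without the Lipschitz assumption on the loss or the restriction on the cap parameter. We then deduce the convergence rate of the objective values, improved from $O(k^{-(1-\sigma)})$ to $o(k^{-(1-\sigma)})$, and the finite identification of the zero entries.

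**Key words.** capped-$\ell_1$ penalty; smoothing method; proximal gradient method; quasi-Fejér sequence; global sequence convergence.

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction.

Let $\|x\|_0$ count the nonzero entries of $x\in\mathbb R^n$. Sparse regression with a convex, possibly nonsmooth loss $f:\mathbb R^n\to[0,\infty)$ leads to the problem

$$\min_{x\in\mathcal X}\ \mathcal F_{\ell_0}(x):=f(x)+\lambda\|x\|_0. \tag{1.1}$$

Here $\lambda>0$ and $\mathcal X=\{x:l\le x\le u\}$, where $l\le0\le u$, $l<u$, and infinite bounds are allowed. Bian and Chen [5] studied (1.1) through its capped-$\ell_1$ relaxation with parameter $\nu>0$,

$$\min_{x\in\mathcal X}\ \mathcal F(x):=f(x)+\lambda\Phi(x),\qquad \Phi(x):=\sum_{i=1}^n\min\{1,|x_i|/\nu\}. \tag{1.2}$$

For Lipschitz $f$ and small $\nu$, they showed that the lifted stationary points of (1.2) are the local minimizers of (1.1) with the *lower bound property*: every nonzero entry has magnitude at least $\nu$. Their main theorem [5, Theorem 3.8] states that the SPG iterates converge to a lifted stationary point, with no Kurdyka–Łojasiewicz (K-L) condition. A companion result [5, Theorem 3.9] gives a rate and the finite identification of the zero entries.

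The proof in [5] is built on the lower bound property. It shows that the supports of the iterates are nested, that the steps taken from iterates with a small nonzero entry are summable, and that all accumulation points have the same support. The distance to one accumulation point is then estimated in two cases. Later analyses of an extrapolated SPG algorithm [13], of difference-of-convex algorithms [8] and of a proximal ADMM [12] also pass through the behavior of individual coordinates relative to $\nu$.

Another line of work concerns operators assembled from finitely many convex or nonexpansive pieces. Bauschke and Noll [3], Tam [11], and Dao and Tam [7] obtained local convergence from the fact that a piece inactive at a point stays inactive nearby. The result closest to our argument is due to Alcantara and Lee [1, Theorem 4.4], who combined this fact with a Lyapunov function to obtain convergence of the whole sequence. Their theorem treats the iteration of one fixed operator that is single-valued at an accumulation point. It does not cover the SPG algorithm, whose iteration maps vary with the smoothing parameter and need not fix the limit.

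**Focus and contributions.** We show that the same fact about inactive pieces replaces all the coordinate analysis in the proof of [5, Theorem 3.8]. Near an accumulation point, only the first of the two cases in that proof can occur, and the inequality for this case keeps the iterates nearby. The second case therefore disappears, together with the results that support it [5, Lemma 2.3, Lemma 3.5(i) and (iii), Lemma 3.6, Proposition 3.7]. Stationarity follows from the same one-step estimate, without limits of subgradients. The complete proof consists of Lemma 2.2, Lemma 3.2 and Theorem 3.3 below. It uses no result of [5] and is valid for every $\nu>0$.

**Notations.** We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb D^n=\{1,2,3\}^n$. The norm $\|\cdot\|$ is Euclidean, $\boldsymbol e_i$ is the $i$th unit vector, $\partial$ is the convex subdifferential, and $N_{\mathcal X}$ is the normal cone to $\mathcal X$. Statement numbers in [5] refer to its manuscript version.

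## 2. Convex pieces and lifted stationary points of (1.2).

Put $\theta_1(s)=0$, $\theta_2(s)=s/\nu-1$ and $\theta_3(s)=-s/\nu-1$. For $d\in\mathbb D^n$, define the continuous convex functions

$$\Phi^d(x):=\sum_{i=1}^n\big(|x_i|/\nu-\theta_{d_i}(x_i)\big),\qquad \mathcal F^d:=f+\lambda\Phi^d .$$

Since $\min\{1,|s|/\nu\}=|s|/\nu-\max_j\theta_j(s)$, we have $\Phi=\min_{d\in\mathbb D^n}\Phi^d$. The pieces *active* at $x$ form the set

$$\mathcal D(x):=\{d\in\mathbb D^n:\Phi^d(x)=\Phi(x)\}.$$

Equivalently, $d\in\mathcal D(x)$ when $\theta_{d_i}(x_i)=\max_j\theta_j(x_i)$ for every $i$.

**Definition 2.1** ([5, 9]). *A point $\bar x\in\mathcal X$ is a lifted stationary point of (1.2) if some $d\in\mathcal D(\bar x)$ satisfies*

$$\lambda\sum_{i=1}^n\theta_{d_i}'(\bar x_i)\boldsymbol e_i\in\partial f(\bar x)+\frac\lambda\nu\,\partial\|\cdot\|_1(\bar x)+N_{\mathcal X}(\bar x). \tag{2.1}$$

Subdifferentials of finite convex functions add, so (2.1) reads $0\in\partial\mathcal F^d(\bar x)+N_{\mathcal X}(\bar x)$. By the optimality condition of convex programming [10, Theorems 23.8 and 27.4], this is equivalent to

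$$\mathcal F^d(\bar x)\le\mathcal F^d(x),\qquad\forall x\in\mathcal X. \tag{2.2}$$

The next fact is well known; compare [1, Lemma 4.5].

**Lemma 2.2.** *For every $\bar x$ there is $r>0$ such that $\mathcal D(x)\subseteq\mathcal D(\bar x)$ whenever $\|x-\bar x\|<r$.*

*Proof.* For each of the finitely many $d\notin\mathcal D(\bar x)$, the continuous function $\Phi^d-\Phi$ is positive at $\bar x$, and hence near $\bar x$. ∎

## 3. The SPG algorithm and its convergence analysis.

The first two subsections recall the setting of [5]. The third proves the basic estimates, the fourth proves the main theorem, and the last derives the rate and the identification property.

### 3.1. Smoothing functions.

**Definition 3.1** ([5]). *A smoothing function of $f$ is a map $\tilde f:\mathbb R^n\times[0,\bar\mu]\to\mathbb R$, with $\bar\mu>0$, that is continuously differentiable in $x$ for $\mu>0$ and has the following properties for some $\kappa,L>0$:*

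(i) *$\tilde f(z,\mu)\to f(x)$ as $z\to x\in\mathcal X$ and $\mu\downarrow0$;*

(ii) *$\tilde f(\cdot,\mu)$ is convex on $\mathcal X$ for $\mu>0$;*

(iii) *every limit of $\nabla_z\tilde f(z,\mu)$ along $z\to x\in\mathcal X$, $\mu\downarrow0$ belongs to $\partial f(x)$;*

(iv) *$\tilde f(x,\cdot)$ is $\kappa$-Lipschitz on $[0,\bar\mu]$ for $x\in\mathcal X$;*

(v) *$\nabla_x\tilde f(\cdot,\mu)$ is $(L/\mu)$-Lipschitz on $\mathcal X$ for $\mu>0$.*

Properties (i) and (iv) give

$$|\tilde f(x,\mu)-f(x)|\le\kappa\mu,\qquad\forall x\in\mathcal X,\ \mu\in(0,\bar\mu]. \tag{3.1}$$

### 3.2. The algorithm and the assumptions.

The analysis in [5] is carried out under the following assumptions.

- **(A1)** $\|\xi\|\le L_f$ for all $x\in\mathcal X$ and $\xi\in\partial f(x)$, and $\nu<\lambda/L_f$.
- **(A2)** $\tilde f$ satisfies Definition 3.1.
- **(A3)** The sets $\{x\in\mathcal X:\mathcal F(x)\le a\}$, $a\in\mathbb R$, are bounded.

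Since $0\le\mathcal F_{\ell_0}-\mathcal F\le\lambda n$, one may equally state (A3) for $\mathcal F_{\ell_0}$. In [5], $L_f$ is introduced as a Lipschitz constant of $f$ on $\mathcal X$ and is used as the subgradient bound in (A1); Example 4.2 explains the difference. We need (A1) only for Theorem 3.4(ii).

At iteration $k$, write $g^k:=\nabla_x\tilde f(x^k,\mu_k)$, $t_k:=\mu_k/\gamma_k$, and

$$\begin{aligned}
Q_k(x)&:=\tilde f(x^k,\mu_k)+\langle g^k,x-x^k\rangle+\frac{\|x-x^k\|^2}{2t_k}+\lambda\Phi^{d^k}(x),\\
E_k&:=\tilde f(x^k,\mu_{k-1})+\lambda\Phi(x^k)+\kappa\mu_{k-1}.
\end{aligned}$$

---

**Algorithm 3.1** (SPG algorithm of Bian and Chen [5])

**Input:** $x^0\in\mathcal X$, $\mu_{-1}=\mu_0\in(0,\bar\mu]$, $\rho>1$, $\sigma\in(\frac12,1)$, $\alpha>0$, $0<\underline\gamma\le\bar\gamma$.

**For** $k=0,1,\dots$ **do**

**Step 1.** Pick $\gamma_k\in[\underline\gamma,\bar\gamma]$. Set $d_i^k=1$, $2$ or $3$ according as $|x_i^k|<\nu$, $x_i^k\ge\nu$ or $x_i^k\le-\nu$. Thus $d^k\in\mathcal D(x^k)$.

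**Step 2.** Compute $x^{k+1}=\arg\min_{x\in\mathcal X}Q_k(x)$. Accept it if

$$\tilde f(x^{k+1},\mu_k)+\lambda\Phi^{d^k}(x^{k+1})\le Q_k(x^{k+1}). \tag{3.2}$$

If not, replace $\gamma_k$ by $\rho\gamma_k$ and repeat Step 2.

**Step 3.** Keep $\mu_{k+1}=\mu_k$ if

$$E_k-E_{k+1}\ge\alpha\mu_k^2. \tag{3.3}$$

If not, put $\mu_{k+1}=\mu_0(k+1)^{-\sigma}$.

---

By Definition 3.1(v), (3.2) holds as soon as $\gamma_k\ge L$, so Step 2 terminates. From now on, $\gamma_k$, $t_k$ and $Q_k$ refer to the accepted values. This observation and an induction on Step 3 give

$$\underline\gamma\le\gamma_k\le\hat\gamma:=\max\{\bar\gamma,\rho L\},\qquad \mu_{k-1}\ge\mu_k\ge\mu_0(k+1)^{-\sigma}. \tag{3.4}$$

Moreover, by (3.1),

$$0\le\mathcal F(x^k)\le E_k\le\mathcal F(x^k)+2\kappa\mu_{k-1}. \tag{3.5}$$

### 3.3. Basic estimates.

The following lemma is the standard proximal gradient inequality (compare [4, Lemma 2.3]) with two immediate consequences. These estimates also appear in [5, (3.22), (3.24), Lemma 3.5(ii)].

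**Lemma 3.2.** *Under (A2), for all $k\in\mathbb N$ and $x\in\mathcal X$,*

$$E_{k+1}\le\mathcal F^{d^k}(x)+2\kappa\mu_k+\frac{\|x^k-x\|^2-\|x^{k+1}-x\|^2}{2t_k}, \tag{3.6}$$

$$E_{k+1}\le E_k-\frac{\|x^{k+1}-x^k\|^2}{2t_k}. \tag{3.7}$$

*Furthermore, $\sum_k\mu_k^2<\infty$.*

*Proof.* We use, in turn, (3.2) with $\Phi\le\Phi^{d^k}$, the strong convexity of $Q_k$ with modulus $1/t_k$, and the convexity of $\tilde f(\cdot,\mu_k)$:

$$\begin{aligned}
E_{k+1}-\kappa\mu_k&\le Q_k(x^{k+1})\le Q_k(x)-\frac{\|x^{k+1}-x\|^2}{2t_k}\\
&\le\tilde f(x,\mu_k)+\lambda\Phi^{d^k}(x)+\frac{\|x^k-x\|^2-\|x^{k+1}-x\|^2}{2t_k}.
\end{aligned}$$

With (3.1), this gives (3.6). Taking $x=x^k$ gives (3.7), because $\Phi^{d^k}(x^k)=\Phi(x^k)$ and, by Definition 3.1(iv), $\tilde f(x^k,\mu_k)+\kappa\mu_k\le\tilde f(x^k,\mu_{k-1})+\kappa\mu_{k-1}$.

Since $E_k\ge E_{k+1}$, both outcomes of Step 3 satisfy

$$\mu_{k+1}^2\le\frac{E_k-E_{k+1}}{\alpha}+\frac{\mu_0^2}{(k+1)^{2\sigma}}.$$

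The right side is summable, as $E_k\ge0$ and $2\sigma>1$. ∎

### 3.4. Global sequence convergence.

We now prove [5, Theorem 3.8], with assumption (A1) removed.

**Theorem 3.3.** *Suppose (A2) and (A3) hold, and let $\nu>0$ be arbitrary. Then the sequence $\{x^k\}$ generated by Algorithm 3.1 converges to a lifted stationary point of (1.2).*

*Proof.* By (3.5) and (3.7), $\mathcal F(x^k)\le E_0$ for all $k$. So (A3) provides an accumulation point $\bar x\in\mathcal X$. Since $\{E_k\}$ is non-increasing, $\mu_k\to0$ and $\mathcal F$ is continuous, (3.5) yields $E_k\downarrow\mathcal F(\bar x)$.

*Convergence.* Take $r$ from Lemma 2.2 and put $c=4\kappa/\underline\gamma$. If $\|x^k-\bar x\|<r$, then $d^k\in\mathcal D(x^k)\subseteq\mathcal D(\bar x)$, so $\mathcal F^{d^k}(\bar x)=\mathcal F(\bar x)$. For such $k$, (3.6) with $x=\bar x$ gives

$$0\le2t_k\big(E_{k+1}-\mathcal F(\bar x)\big)\le\|x^k-\bar x\|^2-\|x^{k+1}-\bar x\|^2+c\mu_k^2. \tag{3.8}$$

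Let $\epsilon\in(0,r)$. As $\bar x$ is an accumulation point and $\sum_k\mu_k^2<\infty$, there is $K$ with $\|x^K-\bar x\|^2+c\sum_{j\ge K}\mu_j^2<\epsilon^2$. By induction,

$$\|x^k-\bar x\|^2\le\|x^K-\bar x\|^2+c\sum_{j=K}^{k-1}\mu_j^2<\epsilon^2,\qquad\forall k\ge K.$$

Indeed, the bound at $k$ makes (3.8) applicable, and (3.8) gives the bound at $k+1$. Hence $x^k\to\bar x$.

*Stationarity.* Since $0<\mu_k\to0$, the test (3.3) fails infinitely often. Choose an infinite set $\mathcal N$ of such indices on which $d^k$ has a constant value $d$. Then $d\in\mathcal D(\bar x)$ by Lemma 2.2. For $k\in\mathcal N$, (3.7) gives

$$\Big\|\frac{x^k-x^{k+1}}{t_k}\Big\|^2\le\frac{2\alpha\mu_k^2}{t_k}\le2\alpha\hat\gamma\mu_k\to0 .$$

Fix $x\in\mathcal X$. The last term of (3.6) equals $\big\langle\frac{x^k-x^{k+1}}{t_k},\frac{x^k+x^{k+1}}2-x\big\rangle$, so it tends to $0$ along $\mathcal N$. Passing to the limit in (3.6), we obtain $\mathcal F^d(\bar x)=\mathcal F(\bar x)\le\mathcal F^d(x)$. This is (2.2). ∎

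**Remark 3.1.** Inequality (3.8) is of quasi-Fejér type [6] and is the estimate of Case 1 in [5, Theorem 3.8]. The indices at which (3.3) fails are also used in [5, Proposition 3.4]. Confining iterates to a ball by induction is a familiar device, for example in K-L analysis [2]. The simplification comes from seeing that (3.8) is needed only in a ball around $\bar x$, where Lemma 2.2 supplies it.

**Remark 3.2.** The proof uses neither Definition 3.1(iii) nor the specific form of $\mathcal X$ and $\Phi$. It applies unchanged to any closed convex $\mathcal X$, any nonnegative minimum $\Phi$ of finitely many real-valued convex functions, and any selection $d^k\in\mathcal D(x^k)$. The limit then satisfies (2.2) for an active piece. For such penalties, [5, Remark 3.1] asserts subsequential convergence.

### 3.5. Convergence rate and finite identification.

The next theorem contains [5, Theorem 3.9] and sharpens its rate from $O$ to $o$.

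**Theorem 3.4.** *Suppose (A2) and (A3) hold, and let $\bar x=\lim_k x^k$.*

(i) *$\mathcal F(x^{k+1})-\mathcal F(\bar x)\le E_{k+1}-\mathcal F(\bar x)=o(k^{-(1-\sigma)})$.*

(ii) *If (A1) also holds and $\bar x_i=0$, then $x_i^k=0$ for all large $k$.*

*Proof.* (i). The sequence $a_k:=\mu_k(E_{k+1}-\mathcal F(\bar x))$ is nonnegative and non-increasing. It is summable, because (3.8) holds for all large $k$ and $\mu_k\le\hat\gamma t_k$. Hence $ka_k\le2\sum_{j\ge k/2}a_j\to0$. The claim follows from (3.4) and (3.5).

(ii). We first check that $\{g^k\}$ is bounded. For large $k$ and each $j$, one of the points $y=x^k\pm\mu_k\boldsymbol e_j$ lies in $\mathcal X$. Definition 3.1(v), (3.1) and (A1) then give

$$\mu_k|g_j^k|\le|\tilde f(y,\mu_k)-\tilde f(x^k,\mu_k)|+\tfrac12L\mu_k\le\big(L_f+2\kappa+\tfrac12L\big)\mu_k .$$

By Definition 3.1(iii), it follows that $\limsup_k\|g^k\|\le L_f<\lambda/\nu$. So there is $\delta>0$ such that, for all large $k$, we have $|g_i^k|\le\lambda/\nu-\delta$ and, since $x_i^k\to0$, also $d_i^k=1$.

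For these $k$, the entry $x_i^{k+1}$ minimizes $\frac1{2t_k}(s-x_i^k+t_kg_i^k)^2+\frac\lambda\nu|s|$ over $s\in[l_i,u_i]$. It is therefore obtained by soft thresholding followed by projection onto an interval containing $0$. Thus

$$|x_i^{k+1}|\le\max\{|x_i^k-t_kg_i^k|-t_k\lambda/\nu,\,0\}\le\max\{|x_i^k|-\delta t_k,\,0\}.$$

By (3.4) and $\sigma<1$, we have $\sum_kt_k=\infty$. Hence $x_i^k$ reaches $0$ and stays there. ∎

## 4. Examples.

Two one-dimensional examples clarify the role of (A1).

**Example 4.1. (Convergence without the lower bound property)** Let $\mathcal X=[0,2]$, $f(x)=2|x-\frac12|$ and $\lambda=\nu=1$. Only pieces $1$ and $2$ are ever active on $\mathcal X$, and both $\mathcal F^1$ and $\mathcal F^2$ have the unique minimizer $\frac12$ there. By Theorem 3.3, the iterates converge to $\frac12$ from every starting point. This limit lies in $(0,\nu)$, so it violates the lower bound property.

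**Example 4.2. (The meaning of $L_f$)** Finite identification needs $L_f$ to bound the subgradients, as it does in the proof of [5, Lemma 3.6(i)]. A Lipschitz constant of the restriction $f|_{\mathcal X}$ is not enough. Let $\mathcal X=[0,1]$, $\lambda=1$, $\nu=\frac12$, and

$$f(x)=3(|x|-x),\qquad\tilde f(x,\mu)=3\big(\sqrt{x^2+\mu^2}-x\big).$$

Definition 3.1 holds with $\kappa=L=3$. The restriction $f|_{\mathcal X}=0$ is $1$-Lipschitz, and $1<\lambda/\nu$.

Take $x^0=0$ and $\mu_0<\frac16$. The limit satisfies $\mathcal F(\bar x)\le E_0=6\mu_0<1$, so $\bar x<\nu$. It therefore minimizes $\mathcal F^1(x)=2x$ on $\mathcal X$, which gives $\bar x=0$. However, $x^k=0$ implies $g^k=-3$ and $x^{k+1}=\min\{t_k,1\}>0$. The iterates are thus not eventually zero. Theorems 3.3 and 3.4(i) do not involve $L_f$ and hold under either reading.

## 5. Conclusions.

The global sequence convergence of the SPG algorithm follows from the proximal gradient inequality, the square summability of the smoothing parameters, and the fact that inactive pieces stay inactive nearby. This proves the theorem of Bian and Chen under fewer assumptions and with a slightly sharper rate. The condition $\nu<\lambda/L_f$ serves to link (1.2) with (1.1) and to identify the zero entries, but convergence does not depend on it.
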